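\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bad}{N_{\mathrm{bad}}}

\begin{document}

\title[Pole expansions of the Fermi operator on a lattice]{Pole expansions
of the Fermi operator on a lattice: the cost in trace norm saturates at low
temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of poles needed to approximate the Fermi operator is studied when
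the error $\eps$ is measured in trace norm per site, in the limit of large
volume. For the nearest neighbor model on $\ZZ^d$ with the worst potential of
a given amplitude, this number has exact order $L\log(1+1/(\eps L))$ as
$\eps\to0$ and $L\to\infty$, where $L$ is essentially the logarithm of the
inverse temperature. It therefore saturates at order $1/\eps$. The leading
constant is found for $d=1$, and for all $d$ when $\eps L\to0$. If the density
of states is bounded above and below near the chemical potential, the number
saturates at $(1+o(1))(\log\eps)^2/(2\pi^2)$. The worst potentials carry
nearly flat bands on diagonal domain walls. They also show that the
Craig-Simon modulus of continuity of the integrated density of states is
optimal in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a one-particle Hamiltonian on $N$ sites. At inverse temperature
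$\beta\in(0,\infty]$ and chemical potential $\mu$, its Fermi operator is
\[
\rho=1-f_\beta(H-\mu),\qquad f_\beta(x)=\tanh(\beta x/2),\qquad
f_\infty=\sgn .
\]
An \emph{expansion with $Q$ poles} replaces $f_\beta$ by
\begin{equation}\label{eq:exp}
r(x)=c_0+\mathrm{Re}\sum_{j=1}^Q\frac{c_j}{x-z_j},\qquad
c_0\in\RR,\quad c_j\in\mathbb{C},\quad \mathrm{Im}\,z_j>0 .
\end{equation}
Evaluating $r(H-\mu)$ takes $Q$ shifted inversions.

The dependence of the cost on $\beta E_M$, where $E_M$ is a bound for
$\|H-\mu\|$, has been lowered several times. It is linear for polynomial
expansions \cite{GC} and logarithmic for the multipole representation
\cite{LLCE}. Lin, Lu, Ying and E \cite{LLYE}, building on \cite{HHT}, reached
error $\eps$ with $\Or(\log(\beta E_M)\log(1/\eps))$ simple poles. Moussa
\cite{Moussa} computed minimax expansions, which save a factor of about four
and have the same kind of growth. These estimates control $|r-f_\beta|$ at
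every energy, and without a spectral gap they diverge as $\beta\to\infty$.

The experiments of \cite{LLYE} use a different measure of error. They are
carried out on a tight binding model, and they report the trace norm of the
error divided by the number of electrons. Up to the filling factor, this is
\begin{equation}\label{eq:err}
\Delta(r,H)=\frac1N\Tr\bigl|r(H-\mu)-f_\beta(H-\mu)\bigr| .
\end{equation}
It bounds the error per site in the electron density and in every bounded
one-body observable. The reported number of poles grows like $\log\beta$. We
ask whether this growth has to continue. For arbitrary matrices it does, since
all eigenvalues may sit where $r$ is least accurate. On a lattice, however,
the hopping limits how many eigenvalues can be exponentially close to $\mu$.

Our aim is to answer the question with matching upper and lower bounds. Write
\begin{equation}\label{eq:DL}
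D=\log\frac1\eps,\qquad L=\log\frac{\beta E_M}{16D},\qquad
\Psi(L)=L\log\Bigl(1+\frac1{\eps L}\Bigr),
\end{equation}
with $\Psi(\infty)=1/\eps$. The factor $16$ is only a convenience. Consider
the nearest neighbor model on $\ZZ^d$ with hopping $t>0$ and arbitrary on-site
energies within $W>0$ of $\mu$. Let $Q_*$ be the least number of poles that
gives $\Delta\le\eps$ for all such potentials in the limit of large volume. We
prove that
\begin{equation}\label{eq:main}
Q_*\asymp\Psi(L)\qquad\text{as }\eps\to0,\ L\to\infty,
\end{equation}
with no relation assumed between $\eps$ and $L$ (Theorem~\ref{thm:main}). The
growth thus continues until $\log\beta$ is of order $1/\eps$, and then it
stops. We find the leading constant for $d=1$, and for all $d$ when
$\eps L\to0$. For example, on the chain at zero temperature,
\[
Q_*\sim\frac{c_*}{\eps}\arsinh\frac{W}{2t},\qquad
c_*=\frac1{2\pi}\int_0^1\frac{K'(k)}{K(k)}\ud k\approx0.229,
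\]
where $K$ and $K'$ are the complete elliptic integrals.

Three further results complete the picture. The worst-case order
\eqref{eq:main} is not reduced by fitting the poles to the potential
(Theorem~\ref{thm:fitted}). An $\Or(1/\eps)$ bound holds at all temperatures
for finite range Hamiltonians whose extreme hopping is bounded below, with an
explicit finite size term in the error (Theorem~\ref{thm:general}). If the
density of states is bounded above and below near $\mu$, as inside the
spectrum of the Anderson model with uniform disorder, the growth stops already
at $L\approx D$, with $(1+o(1))D^2/(2\pi^2)$ poles
(Theorem~\ref{thm:random}). For Lebesgue measure and $\beta=\infty$ this last
statement is contained in a sharper theorem of Vyacheslavov \cite{Vy}.

The reason for saturation is the theorem of Craig and Simon \cite{CS}: the
fraction of states within $\delta$ of any energy is $\Or(1/\log(1/\delta))$.
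Craig \cite{Craig} showed that this is nearly optimal, and Gan and Kr\"uger
\cite{GK} that it is optimal, for $d=1$. For \eqref{eq:main} we need
optimality on $\ZZ^d$ with $d\ge2$, which includes the square lattice used in
\cite{LLYE}. We know of no earlier proof of this. It is given in
Corollary~\ref{cor:CS}, for every $W>0$.

Section~\ref{sec:zol} constructs expansions whose accuracy is graded in energy
and shows that they are nearly optimal. Section~\ref{sec:eig} counts the
eigenvalues near $\mu$. The two parts are combined in Section~\ref{sec:count}.
In all proofs we shift and scale so that $\mu=0$ and $E_M=1$.

\section{Rational expansions based on graded Zolotarev functions}
\label{sec:zol}

We first recall the solution of Zolotarev's problem. Put
\[
g(k)=\frac\pi2\,\frac{K'(k)}{K(k)}\quad(0<k<1),\qquad g(k)=0\quad(k\ge1).
\]
This function is continuous, it is strictly decreasing on $(0,1]$, and
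\begin{equation}\label{eq:g}
\log(1/k)\le g(k)\le\log(4/k),\qquad 0<k\le1 .
\end{equation}
For $Q\ge1$ and $0<k<1$ define $e\in(0,1)$ by
\begin{equation}\label{eq:zol}
g(e)\,g(k)=\pi^2Q .
\end{equation}
There is a function $Z(x)=\sum_{j=1}^Q c_jx/(x^2+b_j^2)$, with $c_j,b_j>0$,
that has the following properties. On $[k,1]$ we have $|Z-1|\le e$, and $Z-1$
takes the values $\pm e$ alternately at $2Q+1$ points. On $\RR$ we have
$|Z|\le1+e$. See \cite{Akh}, or \cite{Moussa} for explicit formulas. Relation
\eqref{eq:zol} is the modular equation $g(\frac{1-e}{1+e})=g(k)/(2Q)$ combined
with Landen's identity $g(\frac{1-e}{1+e})g(e)=\pi^2/2$. Since $c_j>0$,
\begin{equation}\label{eq:der}
|xZ'(x)|\le|Z(x)|\le2 .
\end{equation}
By scaling, $[k,1]$ may be replaced by any positive interval whose endpoints
have ratio $k$. For $Q=0$ we set $Z=0$ and $e=1$.

Let $s(x)=\log(1/|x|)$, with $s(0)=\infty$. By \eqref{eq:zol}, accuracy $e$
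costs about $g(e)/\pi^2$ poles per unit of $s$. We shall let the accuracy
depend on $s$. Throughout this section $\eps\le1/100$, the number $S$ is
finite with $16\le S\le L$, and
\[
\tau:[0,S]\to[\eps^2,1]\ \text{ is nondecreasing},\qquad
I=\frac1{\pi^2}\int_0^S g(\tau(s))\ud s .
\]
We set $\tau(s)=\tau(S)$ for $s>S$. The letter $C$ denotes absolute constants.
Note that $g(\tau)\le3D$, and that by \eqref{eq:DL}
\begin{equation}\label{eq:sign}
|f_\beta(x)-\sgn x|\le2e^{-\beta|x|}\le2\eps^4\qquad
\text{for }|x|\ge e^{-S}/4 .
\end{equation}

Local approximations will be joined by a rational partition of unity, a
standard device in rational approximation \cite{PP}. Put
$J=\lceil\sqrt S\rceil$ and $h=S/J$, so that $\sqrt S-1\le h\le\sqrt S$. Put
$p=\lceil3D\rceil$, so that $4^{-p}\le\eps^4$. With $x_j=e^{-jh}/2$, define
\[
\chi_0=1,\qquad \chi_j(x)=\frac1{1+(x/x_j)^{2p}}\quad(1\le j\le J),\qquad
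\chi_{J+1}=0 .
\]
The functions $\varphi_j=\chi_{j-1}-\chi_j$, $1\le j\le J+1$, are nonnegative
on $\RR$ and sum to one. They have a common denominator of degree $2Jp$.

\subsection{Construction}

The region $|\beta x|\le AD$, for a fixed $A$, needs a separate approximation.
Let $P$ be the Taylor polynomial of the exponential of even degree $m$. It is
positive on $\RR$. With $y=\beta x/4$, set
\begin{equation}\label{eq:core}
Y(x)=\frac{P(y)^2-P(-y)^2}{P(y)^2+P(-y)^2}
=\tanh\bigl(\log P(y)-\log P(-y)\bigr).
\end{equation}
Then $|Y|\le1$ on $\RR$. We have
$|e^{-y}P(y)-1|\le e^{2|y|}|y|^{m+1}/(m+1)!$. Hence a degree $m=\Or_A(D)$
gives $|Y-f_\beta|\le\eps^4$ for $|\beta x|\le AD$.

A real rational function of degree at most $2Q$ that is bounded on $\RR$ is a
uniform limit on $\RR$ of expansions \eqref{eq:exp}, as one sees by separating
multiple poles. So in upper bounds it suffices to count degrees.

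\begin{proposition}\label{prop:up}
Suppose that $S=L$ or $\tau(S)=1$. There is an expansion $r$ with at most
$I+CD\sqrt S$ poles such that
\[
|r(x)-f_\beta(x)|\le\tau(s(x))+\eps^3,\qquad |x|\le1 .
\]
\end{proposition}

\begin{proof}
For $1\le j\le J$, let $Z_j$ be the Zolotarev function of the interval
$A_j=[x_j/2,2x_{j-1}]=[e^{-jh}/4,e^{-(j-1)h}]$ with
\[
Q_j=\bigl\lceil\pi^{-2}g\bigl(\tau((j-1)h)\bigr)\,g(e^{-h}/4)\bigr\rceil
\]
poles. By \eqref{eq:zol} its error is at most $\tau((j-1)h)$. Let
$A_{J+1}=[0,2x_J]=[0,e^{-S}]$. If $\tau(S)=1$, take $Z_{J+1}=0$. Otherwise
$S=L$, so $|\beta x|\le16D$ on $A_{J+1}$, and we take $Z_{J+1}=Y$. By
\eqref{eq:sign}, for every $j$,
\[
|Z_j(x)-f_\beta(x)|\le\tau(s(x))+2\eps^4\qquad\text{if }|x|\in A_j .
\]

Set $r=\sum_j\varphi_jZ_j$ and fix $|x|\le1$. The indices with $|x|<x_j/2$
form an initial segment, and their weights $\varphi_j(x)$ telescope to at most
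$4^{-p}$. The indices with $|x|>2x_{j-1}$ form a final segment, with the same
bound. Since $|Z_j-f_\beta|\le3$ everywhere,
\[
|r(x)-f_\beta(x)|\le\tau(s(x))+8\eps^4 .
\]
As $8\eps^4<\eps^3$, there is room to separate multiple poles.

The degree of $r$ is at most $2\sum Q_j+2Jp+\Or(D)$. We have
$g(e^{-h}/4)\le h+3$, and $g\circ\tau$ is nonincreasing and at most $3D$.
Comparing the sum with the integral gives $\sum Q_j\le I+CD(h+J)$.
\end{proof}

\subsection{Optimality}

The same construction, with the rounding reversed, produces an error that
oscillates. This permits an alternation argument in the manner of de la
Vall\'ee Poussin. The eigenvalues available later will be located only
approximately, so we use short windows in place of points.

\begin{proposition}\label{prop:low}
There are $M\le6I$ points $\xi_i$ with $e^{-S}\le|\xi_i|\le e^{-\sqrt S}$,
whose windows $U_i=\{x:|x-\xi_i|\le\eps^3|\xi_i|\}$ are disjoint, with the
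following property. Let $r$ be an expansion with $Q$ poles and let
$1\le\theta\le2$. Call $i$ \emph{bad} if
$|r-f_\beta|>\tau(s(\xi_i))-5\eps^3$ throughout $\theta U_i$. Then the number
$\bad$ of bad indices satisfies
\[
Q+\bad\ge I-CD\sqrt S .
\]
\end{proposition}

\begin{proof}
For $2\le j\le J$, let $Z_j$ be the Zolotarev function of
$[2x_j,x_{j-1}/2]=[e^{-jh},e^{-(j-1)h}/4]$ with
\[
Q_j=\bigl\lfloor\pi^{-2}g(\tau(jh))\,g(4e^{-h})\bigr\rfloor
\]
poles. Its error satisfies $e_j\ge\tau(jh)$. Since
$h-\log4\le g(4e^{-h})\le h$,
\[
I-CD\sqrt S\le\sum Q_j\le I .
\]
The $\xi_i$ are the alternation points of those $Z_j$ with $Q_j\ge1$, together
with their negatives. They lie in the stated range, and
$4\sum Q_j\le M\le6\sum Q_j$. Put $r_*=\sum_{j=2}^J\varphi_jZ_j$.

Let $\xi_i$ belong to $Z_j$ and let $x\in U_i$. Then
$1-\varphi_j(x)\le2\cdot4^{-p}(1-\eps^3)^{-2p}\le4\eps^4$, so
$|r_*(x)-Z_j(x)|\le16\eps^4$. By \eqref{eq:der},
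$|Z_j(x)-Z_j(\xi_i)|\le3\eps^3$. With \eqref{eq:sign}, this shows that
$r_*(x)-f_\beta(\theta x)$ is within $4\eps^3$ of
\[
Z_j(\xi_i)-\sgn\xi_i=\pm e_j,\qquad\text{where }
e_j\ge\tau(s(\xi_i))\ge\eps^2 .
\]
Consecutive windows of one $Z_j$ on one half line carry opposite signs, so
they are disjoint. The intervals of different $Z_j$ are separated by a factor
of at least $4$. Hence all the windows are disjoint.

If $i$ is not bad, then at some $x\in U_i$ the function $r_*(x)-r(\theta x)$
is nonzero and has the sign of $Z_j(\xi_i)-\sgn\xi_i$. There are $4\sum Q_j$
pairs of consecutive windows, and a bad index belongs to at most two of them.
So this function has at least $4\sum Q_j-2\bad$ real zeros. Its degree is at
most $2(\sum Q_j+Jp+Q)$. Unless it vanishes identically, we obtain
$Q+\bad\ge\sum Q_j-Jp$. If it vanishes identically, every index is bad and the
same inequality holds.
\end{proof}

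For comparison, constant tolerances $\tau=\eps/2$ and $\tau=2\eps$ show that
uniform error $\eps$ on $[-1,1]$ costs $(1+o(1))LD/\pi^2$ poles. This agrees
to leading order with the empirical bound in \cite{Moussa}.

\section{Eigenvalue counts based on determinants and domain walls}
\label{sec:eig}

The nearest neighbor model lives on $(\ZZ/n\ZZ)^d$, with $n$ even and $N=n^d$.
It is given by
\begin{equation}\label{eq:model}
H-\mu=T+V,\qquad
(T\psi)(\bm)=-t\sum_{|\boldsymbol{u}|=1}\psi(\bm+\boldsymbol{u}),\qquad
|V(\bm)|\le W,
\end{equation}
where $V$ is a real potential. We take $E_M=2dt+W$. The parameters $d\ge1$,
$t>0$ and $W>0$ are fixed.

It is useful to cut the lattice into diagonal layers. Use the coordinates
$y=m_1+\dots+m_d$ and $\bm'=(m_2,\dots,m_d)$. Every bond joins two consecutive
layers. The block $B$ of $T$ that couples layer $y$ to layer $y+1$ is
diagonalized by the plane waves $e^{i\alpha\cdot\bm'}$, and its eigenvalues
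have modulus
\[
a(\alpha)=t\,\bigl|1+e^{i\alpha_2}+\dots+e^{i\alpha_d}\bigr|\le dt .
\]
Write $\langle\cdot\rangle$ for the mean over $\alpha\in[0,2\pi]^{d-1}$. Our
upper and lower bounds involve the mean and the minimum of the same function:
\begin{equation}\label{eq:gamma}
\gamma_+(W)=\Bigl\langle\arsinh\frac W{2a}\Bigr\rangle,\qquad
\gamma_-(W)=\arsinh\frac W{2dt}.
\end{equation}
The logarithm of a nonzero trigonometric polynomial is integrable, so
$\gamma_+$ is finite and continuous in $W$. For $d=1$ we have $a=t$ and
$\gamma_+=\gamma_-$. For every $d$, $\gamma_+/\gamma_-\to1$ as $W/t\to\infty$.
We omit the argument when it is $W$.

\subsection{Upper bound}

The next lemma bounds a determinant from both sides. The lower bound is a
finite volume form of the argument of Craig and Simon \cite{CS}. The upper
bound is the concavity argument that Kennedy and Lieb \cite{KL} used for
checkerboard potentials.

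\begin{lemma}\label{lem:det}
Let $E_1,\dots,E_N$ be the eigenvalues of $T+V$. For fixed $0<\eta<\delta$,
\[
\limsup_{n\to\infty}\ \sup_{|V|\le W}\ \frac1{2N}\sum_{i=1}^N
\log\frac{E_i^2+\delta^2}{E_i^2+\eta^2}
\le\gamma_+\bigl(\sqrt{W^2+\delta^2}\bigr).
\]
\end{lemma}

\begin{proof}
Put $W_1=\sqrt{W^2+\delta^2}$. Multiplication by $(-1)^y$ conjugates $T+V$ to
$-T+V$. The average of $(T+V)^2$ and $(-T+V)^2$ is $T^2+V^2$. Since $\log\det$
is concave and monotone on positive matrices,
\[
\log\det\bigl((T+V)^2+\delta^2\bigr)\le\log\det(T^2+W_1^2).
\]
For fixed $\alpha$ the symbol of $T$ is $2a(\alpha)\cos\vartheta$, after a
shift of the momentum $\vartheta$ dual to $y$. Moreover
\[
\frac1{4\pi}\int_0^{2\pi}\log(4a^2\cos^2\vartheta+W_1^2)\ud\vartheta
=\log\frac{W_1+\sqrt{W_1^2+4a^2}}2=\log a+\arsinh\frac{W_1}{2a}.
\]
Thus, uniformly in $V$,
\begin{equation}\label{eq:detup}
\frac1{2N}\sum\log(E_i^2+\delta^2)\le\langle\log a\rangle+\gamma_+(W_1)+o(1).
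\end{equation}

Now fix $u>0$. Replace $B$ by a matrix $B'$ with the same eigenvectors, with
eigenvalues of modulus $\max(a,u)$, and with $\|B-B'\|\le u$. The resulting
Hermitian matrix $H'$ is within $2u$ of $T+V$. Its submatrix with rows in the
layers $2,\dots,n-1$ and columns in the layers $3,\dots,n$ is block
triangular, with diagonal blocks $B'$. A minor is bounded by the product of
the corresponding number of largest singular values. Therefore
\[
\det(H'^2+\eta^2)^{1/2}\ge\eta^{2N/n}\,|\det B'|^{n-2}.
\]
The function $\frac12\log(E^2+\eta^2)$ has Lipschitz constant $1/(2\eta)$.
Weyl's inequality now gives, uniformly in $V$,
\[
\frac1{2N}\sum\log(E_i^2+\eta^2)\ge\langle\log\max(a,u)\rangle-\frac u\eta-o(1)
\ge\langle\log a\rangle-\frac u\eta-o(1).
\]
Subtract this from \eqref{eq:detup}, let $n\to\infty$, and then let $u\to0$.
\end{proof}

\subsection{Lower bound}

A checkerboard potential opens a gap at zero, and a wall at which its sign is
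reversed binds states in the gap. This is the mechanism of Jackiw and Rebbi
\cite{JR}, familiar also from stripes in the Hubbard model \cite{ZG}. What we
use is that on a diagonal wall the bound state has the same energy for every
$\alpha$. The number of states at that energy is then proportional to the area
of the wall.

Let $0<w\le W$, $\xi\in\RR$ and $\ell\ge2$. We say that $V$ has an
\emph{$(\ell,w,\xi)$-wall} at $y_0$ if, for some $\sigma\in\{\pm1\}$ and all
$|z|<\ell$,
\[
V=\xi+\sigma w(-1)^z\sgn z\qquad\text{on the layer }y_0+z .
\]
For example, the potential
\begin{equation}\label{eq:stripes}
V=\xi+w(-1)^y\sgn\sin(\pi y/\ell)
\end{equation}
has period $2\ell$ in $y$, and it has such a wall at every multiple of $\ell$.

\begin{lemma}\label{lem:wall}
Let $n>2\ell$. Suppose that $V$ has $(\ell,w,\xi)$-walls at $q$ layers whose
mutual distances are at least $\ell$. Then $T+V$ has at least $qN/n$
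eigenvalues within $3E_Me^{-\gamma_-(w)\ell}$ of $\xi$.
\end{lemma}

\begin{proof}
Fix one wall and one of the $N/n$ momenta $\alpha$. Consider vectors
$\psi_ze^{i\alpha\cdot\bm'}$ supported in $|z|<\ell$. After a change of the
phases of the $\psi_z$, the operator $T+V-\xi$ acts on them as
\[
\psi_z\mapsto a(\psi_{z+1}+\psi_{z-1})+v_z\psi_z,\qquad
v_z=\sigma w(-1)^z\sgn z .
\]
If $a=0$, the vector supported at $z=0$ is annihilated. If $a>0$, let
$\lambda=e^{-\arsinh(w/2a)}$. Then $a(\lambda^{-1}-\lambda)=w$ and
$\lambda\le e^{-\gamma_-(w)}$. Define a sequence on $\ZZ$ by
\[
\psi_0=1,\qquad \psi_{z+1}=\sigma(-1)^z\lambda\psi_z,\qquad
\psi_{-z}=(-1)^z\psi_z\qquad(z\ge0).
\]
For $z\ge1$ we have
$a(\psi_{z+1}+\psi_{z-1})=\sigma(-1)^za(\lambda-\lambda^{-1})\psi_z=-v_z\psi_z$.
The equation for $z\le-1$ follows because $v$ is odd. The equation at $z=0$
holds because $\psi_{-1}=-\psi_1$. So $\psi$ is an exact null vector.

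Truncate $\psi$ to $|z|<\ell$. The residual is supported at $z=\pm(\ell-1)$
and $z=\pm\ell$. Since $a/\lambda\le w+a\le E_M=1$, its four entries have
modulus at most $\lambda^\ell$.

For the given $\alpha$, form a linear combination of the $q$ truncated vectors
with coefficient vector $c$. Each vector has modulus one on its own wall and
vanishes on the other walls, so the combination has norm at least $\|c\|$.
Each layer meets at most two of the residuals, so the residual of the
combination has norm at most $\sqrt8\,\lambda^\ell\|c\|$. Different momenta
give orthogonal vectors and orthogonal residuals. Hence
$\|(T+V-\xi)\psi\|\le3e^{-\gamma_-(w)\ell}\|\psi\|$ on a subspace of dimension
$qN/n$. The min-max principle for $(T+V-\xi)^2$ finishes the proof.
\end{proof}

\subsection{The Craig-Simon bound is optimal in every dimension}

Let $m(\eta)$ be the upper limit, as $n\to\infty$, of the largest fraction of
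the eigenvalues of $T+V$ that can lie in $[-\eta,\eta]$ when $|V|\le W$.

\begin{corollary}\label{cor:CS}
For all $d\ge1$ and $t,W>0$,
\[
\gamma_--o(1)\le m(\eta)\log(1/\eta)\le\gamma_++o(1)\qquad(\eta\to0).
\]
Moreover, let $\omega$ be a positive function with $\omega(\eta)\to0$ as
$\eta\to0$. There is an ergodic potential on $\ZZ^d$, with $|V|\le W$, whose
density of states measure $\nu$ satisfies
\[
\limsup_{\eta\to0}\frac{\nu([-\eta,\eta])\log(1/\eta)}{\omega(\eta)}=\infty .
\]
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:det}, an eigenvalue in $[-\eta,\eta]$ contributes at least
$N^{-1}\log(\delta/2\eta)$, and the others contribute nonnegative amounts. Let
$\eta\to0$ and then $\delta\to0$ to get the upper bound. For the lower bound,
apply Lemma~\ref{lem:wall} to \eqref{eq:stripes} with $\xi=0$, $w=W$ and
$\ell=\lceil\log(3/\eta)/\gamma_-\rceil$.

For the last statement choose integers $\ell_j\ge2$, $j\ge1$, and put
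$P_j=2^{j+3}\ell_j$ and $\eta_j=3e^{-\gamma_-\ell_j}$. We require that $P_j$
divide $\ell_{j+1}$ and that $\omega(\eta_j)\le4^{-j}$. Start from $V_0=0$.
Obtain $V_j$ from $V_{j-1}$ by resetting its values to $W(-1)^z\sgn z$ on the
layers $y\equiv z\pmod{P_j}$, $-\ell_j\le z<\ell_j$. Then $V_j$ is a function
of $y$ with period $P_j$.

Regard the $V_j$ as functions on the odometer $\varprojlim\ZZ/P_j\ZZ$, on
which $\ZZ^d$ acts ergodically by adding $m_1+\dots+m_d$. Step $j$ changes the
function on a set of measure at most $2^{-j-2}$. So $V_j$ converges almost
everywhere to a function $V$. The density of states measures $\nu_j$ converge
weakly to that of $V$, because their moments converge.

Step $i>j$ disturbs at most a fraction $3\ell_i/P_i=3\cdot2^{-i-3}$ of the
walls made at step $j$. At least half of these walls therefore survive in
every $V_i$. Lemma~\ref{lem:wall} gives
$\nu_i([-\eta_j,\eta_j])\ge1/(2P_j)$ for $i\ge j$. The interval is closed, so
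the same bound holds for $\nu$. Hence
$\nu([-\eta_j,\eta_j])\log(1/\eta_j)\ge c\,2^{-j}$ for large $j$, with $c>0$.
\end{proof}

\section{Pole counts for tight binding models}\label{sec:count}

In this section the symbols $o$, $\sim$ and $\asymp$ refer to the joint limit
$\eps\to0$, $L\to\infty$. The value $L=\infty$ is allowed. Implied constants
may depend on the fixed parameters of the model.

\subsection{Arbitrary potentials}

For the model \eqref{eq:model}, let $Q_*=Q_*(\beta,\eps)$ be the least number
of poles of an expansion $r$ with
\begin{equation}\label{eq:req}
\limsup_{n\to\infty}\ \sup_{|V|\le W}\Delta(r,H)\le\eps .
\end{equation}
For $\gamma>0$ put
\[
F_\gamma=\frac1{\pi^2}\int_0^Lg\Bigl(\frac{\eps s}\gamma\Bigr)\ud s
=\frac{\gamma}{\pi^2\eps}\int_0^{\eps L/\gamma}g(k)\ud k .
\]

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $t,W>0$. As $\eps\to0$ and $L\to\infty$,
\[
(1-o(1))F_{\gamma_-}\le Q_*\le(1+o(1))F_{\gamma_+}.
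\]
In particular, the following hold.
\begin{enumerate}
\item In every dimension, $Q_*\asymp\Psi(L)$.
\item If $\eps L\to0$, then $Q_*\sim\pi^{-2}L\log(1/(\eps L))$.
\item If $\eps L\ge\gamma_+$, and in particular at zero temperature, then
$c_*\gamma_--o(1)\le\eps Q_*\le c_*\gamma_++o(1)$.
\item If $d=1$, then $Q_*\sim F_\gamma$ with $\gamma=\arsinh(W/2t)$.
\end{enumerate}
\end{theorem}

We begin with some elementary estimates. By \eqref{eq:g}, for $0<u\le1$,
$\int_0^ug$ lies between $u\log(e/u)$ and $u\log(4e/u)$. For $u\ge1$ it equals
$\pi^2c_*$. Thus $F_\gamma\asymp\Psi(L)$, and the four consequences follow
from the first assertion. Since $g$ is nonincreasing,
\begin{equation}\label{eq:mono}
F_\gamma\le F_{\gamma'}\le(\gamma'/\gamma)F_\gamma\qquad(\gamma\le\gamma').
\end{equation}
Note also that $\Psi$ is increasing.

\begin{lemma}\label{lem:small}
If $S=\Or(\min(L,1/\eps))$, then $D\sqrt S=o(\Psi(L))$. For fixed $\gamma>0$,
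\[
\frac1{\pi^2}\int_0^Lg\Bigl(\frac{\eps(s+5D)}\gamma\Bigr)\ud s\sim F_\gamma .
\]
\end{lemma}

\begin{proof}
Let $S_0=\min(L,1/\eps)$, which tends to infinity. If $S_0\le\eps^{-1/2}$,
then $\Psi(L)\ge S_0D/2$. Otherwise $\Psi(L)\ge S_0\log2$ and
$D/\sqrt{S_0}\le D\eps^{1/4}$. This proves the first claim.

If $L\ge D^2$, the shift by $5D$ lowers the integral by at most
$\int_0^{5D}g(\eps s/\gamma)\ud s=\Or(D^2)$, while $\Psi(L)\ge D^3/2$. If
$L\le D^2$, then by \eqref{eq:g} it lowers the integral by at most
$\int_0^L\log(4+20D/s)\ud s=\Or(L\log D)$, while $\Psi(L)\ge LD/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Fix $\gamma>\gamma_+$. Choose $\delta,\kappa\in(0,1)$ with
\[
2\kappa+\gamma_+\bigl(\sqrt{W^2+\delta^2}\bigr)/\gamma\le1 .
\]
Put $s_0=\log(2/\delta)$. Apply Proposition~\ref{prop:up} with
\[
\tau(s)=\min\bigl\{1,\ \eps\kappa+\eps(s-s_0)_+/\gamma\bigr\},\qquad
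S=\min(L,\,s_0+\gamma/\eps).
\]
Here $I\le F_\gamma+3Ds_0$. By Lemma~\ref{lem:small}, the expansion $r$ has at
most $(1+o(1))F_\gamma$ poles.

Let $\eta=e^{-s_0-\gamma/\eps}$. The quantity
$\frac12\log\frac{E^2+\delta^2}{E^2+\eta^2}$ is nonnegative, and it is at least
\[
\log\frac{\delta}{2\max(|E|,\eta)}=\min\{s(E)-s_0,\ \gamma/\eps\}.
\]
Consequently, for $|E|\le1$,
\[
|r(E)-f_\beta(E)|\le\eps\kappa+\eps^3
+\frac{\eps}{2\gamma}\log\frac{E^2+\delta^2}{E^2+\eta^2}.
\]
Average over the eigenvalues and use Lemma~\ref{lem:det}. This gives
\eqref{eq:req} as soon as $\eps^2\le\kappa$. Finally let
$\gamma\downarrow\gamma_+$, using \eqref{eq:mono}.

\emph{Lower bound.} Fix $0<w<W$ and put $\gamma=\gamma_-(w)$. Apply
Proposition~\ref{prop:low} with
\[
\tau(s)=\eps(s+5D)/\gamma,\qquad S=\min(L,\,\gamma/\eps-5D).
\]
By Lemma~\ref{lem:small}, $I-CD\sqrt S\sim F_\gamma$. It remains to show that
an expansion satisfying \eqref{eq:req} has no bad index for $\theta=1$.

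Given $i$, take the potential \eqref{eq:stripes} with $\xi=\xi_i$ and
$\ell=\lceil(s(\xi_i)+4D)/\gamma\rceil$. It satisfies $|V|\le W$, because
$|\xi_i|\le e^{-\sqrt S}\le W-w$ for large $S$. We have
$3e^{-\gamma\ell}\le3\eps^4|\xi_i|\le\eps^3|\xi_i|$. When $n$ is a large
multiple of $2\ell$, Lemma~\ref{lem:wall} therefore places at least $N/\ell$
eigenvalues in $U_i$. By \eqref{eq:req}, for small $\eps$,
\[
\min_{U_i}|r-f_\beta|\le\eps\ell\le
\frac{\eps(s(\xi_i)+4D+\gamma)}\gamma\le\tau(s(\xi_i))-5\eps^3 .
\]
So $i$ is not bad. Let $w\uparrow W$ and use \eqref{eq:mono} again.
\end{proof}

\subsection{Poles fitted to the potential}

In the last proof the potential was chosen after the expansion. One might hope
to do better with an expansion designed for the given Hamiltonian, or by
retuning the chemical potential inside $r$. In the worst case this gains only
a constant factor.

\begin{theorem}\label{thm:fitted}
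Fix $d\ge1$ and $t,W>0$. There is $c>0$ such that the following holds for
small $\eps$ and large $L$. There is a periodic potential with $|V|\le W$,
depending on $\beta$ and $\eps$, for which every expansion with
$\limsup_n\Delta(r,H)\le\eps$ has at least $c\,\Psi(L)$ poles. Here $n$ runs
through the multiples of the period.
\end{theorem}

\begin{proof}
Let $w=W/2$ and $\gamma=\gamma_-(w)$, and put
\[
S=\min\Bigl(L,\frac\gamma{200\eps}\Bigr),\qquad
\ell=\Bigl\lceil\frac{S+4D}\gamma\Bigr\rceil,\qquad \tau_0=48\eps\ell .
\]
For small $\eps$ we have $\tau_0\le1/2$. Apply Proposition~\ref{prop:low} with
$\tau\equiv\tau_0$, so that $I\ge\pi^{-2}S\log(1/\tau_0)$. If $S\ge D$, then
$\tau_0=\Or(\eps S)$. If $S\le D$, then $\log(1/\tau_0)\ge D/2$. In both cases
$I$ is at least a constant multiple of $\Psi(S)$, and $\Psi(S)\asymp\Psi(L)$.

Let $V$ be the function of $y$, of period $2\ell M$, that has an
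$(\ell,w,\xi_i)$-wall at $y=2\ell i$ for $i=1,\dots,M$ and vanishes on the
remaining layers. Then $|V|\le W$ for large $S$. Since
$3e^{-\gamma\ell}\le\eps^3e^{-S}$, Lemma~\ref{lem:wall} places at least
$N/(2\ell M)$ eigenvalues in each of the disjoint windows $U_i$. With
$\theta=1$ we get
\[
\eps\ge\bad\,\frac{\tau_0-5\eps^3}{2\ell M}\ge\frac{12\eps\bad}M .
\]
Hence $\bad\le M/12\le I/2$, and $Q\ge I/2-CD\sqrt S$. The last term is
negligible by Lemma~\ref{lem:small}.
\end{proof}

\subsection{Finite range Hamiltonians in finite volume}

Saturation does not depend on the special form \eqref{eq:model}. Let $H$ be a
Hermitian matrix indexed by $\{1,\dots,n\}^d$, with $\|H-\mu\|\le E_M$. Let
$\mathcal S\subset\{-R,\dots,R\}^d$ contain $0$, and suppose that its
lexicographically largest element $\bv$ is nonzero. Assume that $n>2R$, that
$H(\bm_1,\bm_2)=0$ unless $\bm_2-\bm_1\in\mathcal S$ modulo $n$, and that
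\[
|H(\bm,\bm+\bv)|\ge t>0\qquad\text{for }\bm\in\{R+1,\dots,n-R\}^d .
\]
This allows finite differences of any order, magnetic phases and random
hopping.

\begin{theorem}\label{thm:general}
For every $\beta\in(0,\infty]$ and $0<\eps\le1/100$ there is an expansion $r$,
depending only on $\beta$, $E_M$ and $\eps$, with at most
$c_*/\eps+CD\eps^{-1/2}$ poles, such that every $H$ as above satisfies
\[
\Delta(r,H)\le\eps\Bigl(2+\log\frac{E_M}t\Bigr)+\frac{2dR}n .
\]
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
If $L<16$, the function \eqref{eq:core} has error at most $\eps^4$ on $[-1,1]$
with $\Or(D)$ poles. Otherwise use Proposition~\ref{prop:up} with
$\tau(s)=\min\{1,\eps(1+s)\}$ and $S=\min(L,1/\eps)$. Then $I\le c_*/\eps$.

Consider the submatrix of $H$ with rows $\bm\in\{R+1,\dots,n-R\}^d$ and
columns $\bm+\bv$. Its size is $N'\ge N(1-2dR/n)$. In the lexicographic order
it is triangular, and its diagonal entries have modulus at least $t$. So the
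$N'$ eigenvalues of largest modulus satisfy $\sum s(E_i)\le N'\log(1/t)$. Use
$\tau\le\eps(1+s)$ for these eigenvalues and $\tau\le1$ for the others.
\end{proof}

\subsection{Random potentials}

Finally, consider a sequence of Hamiltonians with $\|H-\mu\|\le E_M$. Suppose
that the normalized eigenvalue counting measures of $H-\mu$ converge weakly to
$\nu$, and that
\begin{equation}\label{eq:wegner}
\nu([-\delta,\delta])\le A\delta\qquad\text{for some $A$ and all }\delta>0 .
\end{equation}
Then $\Delta(r,H)\to\int|r-f_\beta|\ud\nu$. Let $Q_\nu$ be the least number of
poles for which this limit can be made at most $\eps$.

\begin{theorem}\label{thm:random}
Fix $\nu$ satisfying \eqref{eq:wegner}. As $\eps\to0$ and $L\to\infty$,
\[
Q_\nu\le(1+o(1))\,G,\qquad G=\frac{D^2-(D-L)_+^2}{2\pi^2}.
\]
If in addition $\nu$ is bounded below near $0$ by a positive multiple of
Lebesgue measure, then $Q_\nu\sim G$.
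\end{theorem}

For any limiting density of states, \eqref{eq:wegner} holds at almost every
$\mu$, by Lebesgue's differentiation theorem. For the nearest neighbor model
with independent on-site energies uniform on an interval, both hypotheses hold
almost surely at every $\mu$ in the interior of the spectrum. The first is
Wegner's estimate \cite{Wegner}, and the second is Theorem~1 of Hislop and
M\"uller \cite{HM}.

\begin{proof}
Note that $G=\pi^{-2}\int_0^L(D-s)_+\ud s\ge D\min(L,D)/(2\pi^2)$. In both
parts of the proof, \eqref{eq:g} gives $I=G+\Or(\min(L,D)\log D)\sim G$, and
$D\sqrt S=o(G)$.

For the upper bound put $\kappa=\eps/D^2$. Use Proposition~\ref{prop:up} with
$\tau(s)=\min\{1,\kappa e^s\}$ and $S=\min(L,D+2\log D)$. By
\eqref{eq:wegner},
\[
\int\min\{1,\kappa/|x|\}\ud\nu(x)\le\int_0^1\min\{1,A\kappa/u\}\ud u
=\Or(\eps/D).
\]
So the error is at most $\eps$ when $\eps$ is small.

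For the lower bound use Proposition~\ref{prop:low} with $\tau(s)=D^3\eps e^s$
and $S=\min(L,D-3\log D)$. Then $M=\Or(D^2)$. For large $S$, all the points
$\theta\xi_i$ lie in a neighborhood of $0$ in which $\ud\nu\ge c\ud x$. If
$\int|r-f_\beta|\ud\nu\le\eps$, then
\[
\int_1^2\sum_i|\xi_i|\,\bigl|(r-f_\beta)(\theta\xi_i)\bigr|\ud\theta
\le\frac{M\eps}c .
\]
Hence there is a $\theta$ for which every $i$ satisfies
\[
\bigl|(r-f_\beta)(\theta\xi_i)\bigr|\le\frac{M\eps}{c\,|\xi_i|}
\le\tfrac12\tau(s(\xi_i)),
\]
provided $\eps$ is small. No index is bad for this $\theta$, so
$Q\ge I-CD\sqrt S$.
\end{proof}

\section{Conclusion}

In trace norm per site and in the limit of large volume, the number of poles
needed for the nearest neighbor model stays bounded as the temperature goes to
zero, with or without a gap. The limiting number is of order $1/\eps$ for the
worst bounded potential. It is asymptotic to $(\log\eps)^2/(2\pi^2)$ when the
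density of states is bounded above and below near $\mu$. The expansions use
only simple poles, so they fit the same inversion algorithms as those of
\cite{LLYE}.

Some limitations should be stated. The matching bounds are asymptotic, and
they do not predict the counts for a small sample such as the $32\times32$
lattice of \cite{LLYE}. The upper bounds also control the $L^1$ error of the
diagonal of $\rho$, but the lower bounds are proved only for the trace norm.
For $d\ge2$ and $\eps L$ bounded away from zero, we have located the leading
term only between $F_{\gamma_-}$ and $F_{\gamma_+}$, and its exact value
remains open.

\end{document}
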